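# A DECOMPOSITION FOR NOISY THREE-WAY ARRAYS FITTED WITH ONE FACTOR TOO MANY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a real $I$-by-$J$-by-$K$ array, with $I,J>F$ and $K\ge2$, be a sum of $F$ rank-1 arrays whose vectors are linearly independent in two ways and pairwise noncollinear in the third. If $F\ge2$, some exact decompositions into $F+1$ terms lose two of the true terms. We prove that small noise rules out such decompositions as least-squares fits, provided that no three vectors of the third way are linearly dependent. If the noise has a density and its level $\sigma$ tends to zero with the dimensions fixed, then the least-squares fit with $F+1$ terms exists with probability tending to 1, $F$ of its terms are within $O(\sigma)$ of the true terms, and the remaining term is $O(\sigma)$. For $K\ge4$ the condition on triples is also necessary. We find the limiting distribution of the decrease in the residual sum of squares and, for normal noise, an asymptotically exact test for $F$. With $s\ge4$ extra terms the rate $O(\sigma)$ fails on an open set of noise arrays, if $I,J\ge F+s$ and $K>s$.

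**Key words.** array rank, least squares, overfactoring, PARAFAC, tangent cone

**AMS subject classifications.** 15A69, 14P10, 62H25, 62F05

## 1. Introduction.

This paper determines what least squares does, for small noise, when a trilinear model is fitted with one factor too many. Leurgans, Ross, and Abel [13] showed how to recover the parameters of an $F$-factor model from an eigenvalue problem. Because $F$ is unknown in practice, they fitted models of increasing size and compared the residual sums of squares. In their simulations, some eigenvalues stayed near the true values when too many factors were fitted, while the others were erratic. Their experiments raise two questions. Does an overfactored least-squares fit contain the true factors? How large a decrease in the sum of squares can a spurious factor produce?

We answer both questions for one extra factor, in the limit of small noise. The decomposition in [13] requires every *pair* of vectors in the third way to be independent. We show that tolerance of an extra factor is governed by the same condition on *triples*.

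Section 2 contains a fact about nearest points. The model and its conditions are given in §3. Section 4 proves that the condition on triples is sufficient and, for $K\ge4$, necessary. Section 5 derives a test for the number of factors. In §6 we show that the conclusion fails for four or more extra factors. Section 7 discusses earlier work and the cases left open.

Uniqueness theorems cannot settle these questions, because the overfactored model is never identifiable. A true term can be split into two, and two true terms can be replaced by three that share none of their vectors. All of these decompositions fit the noiseless array perfectly. The choice among them is therefore made by the noise, and we show that almost every small perturbation makes the right choice.

## 2. Nearest points.

Our least-squares problems will be reduced to finding the nearest point of a cone. The proposition below shows that certain parts of such a set are almost never nearest. We use standard properties of semialgebraic sets [1]: they are preserved by closure and projection, they have interior points if they have positive measure, and a semialgebraic map on an open set is continuously differentiable on a dense open subset.

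**PROPOSITION 2.1.** *Let $\mathcal C$ be a nonempty closed semialgebraic subset of a Euclidean space. Almost every point $E$ has a unique nearest point $\pi(E)$ in $\mathcal C$.*

*Let $\mathcal Z\subset\mathcal C$ be semialgebraic and contained in a linear subspace $\mathcal H$. Suppose that for every $V\in\mathcal Z$ there is a differentiable curve $V(\tau)\in\mathcal C$, $|\tau|<\varepsilon$, with $V(0)=V$ and $V'(0)\notin\mathcal H$. Then $\pi(E)\notin\mathcal Z$ for almost every $E$.*

*Proof.* The squared distance to $\mathcal C$ is differentiable almost everywhere. Where it is differentiable, its gradient equals $2(E-V)$ for every nearest point $V$. This proves the first claim.

If the second claim fails, the semialgebraic set $\pi^{-1}(\mathcal Z)$ contains an open set. Shrink this set so that $\pi$ is continuously differentiable, has constant rank, and maps it onto a manifold $\mathcal N\subset\mathcal Z$. Fix $V\in\mathcal N$. The vectors $E-V$, for $E$ in the fiber over $V$, are normal to $\mathcal N$. The fiber has the dimension of the normal space, so these vectors span that space. They are also orthogonal to $V'(0)$, because $\|E-V(\tau)\|^2$ is least at $\tau=0$. Thus $V'(0)$ is tangent to $\mathcal N$ and lies in $\mathcal H$, a contradiction. □

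## 3. PARAFAC models with an extra factor.

In this section we state the conditions, illustrate the lack of identifiability, and define the cone to which Proposition 2.1 will be applied. All arrays are real, and $\times$ is the outer product. The true array is

$$\mu=\sum_{f=1}^F\alpha_f\times\beta_f\times\gamma_f. \tag{1}$$

Throughout, $F\ge1$, $I,J\ge F+1$, and $K\ge2$. We always assume the identifiability conditions of [13]:

(IC1) The $\alpha_f$ are linearly independent.

(IC2) The $\beta_f$ are linearly independent.

(IC3) The $\gamma_f$ are nonzero, and no two are collinear.

By Kruskal's theorem [11], an array satisfying these conditions has rank $F$, and its $F$ terms are unique up to order. The additional condition, which is vacuous for $F\le2$, is

(IC4) No three of the $\gamma_f$ are linearly dependent.

To see what an extra factor permits, choose coordinates and scales so that $\gamma_f=(1,\delta_f,0,\dots,0)$ for $f=1,2$. Put $\Delta=\operatorname{diag}(\delta_f)$, let $\mathbf 1$ be a vector of ones, and set

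$$H=\begin{pmatrix}\Delta&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}. \tag{2}$$

Let $\theta_i$ be the eigenvalues of $H$, and let $q_i$ be its orthonormal eigenvectors with the last coordinate deleted. Then $\sum q_iq_i^T$ is the identity and $\sum\theta_iq_iq_i^T=\Delta$. These equations write the first two terms of (1) as a sum of three terms. The eigenvector equations show that $\theta_i\ne\delta_f$ and $q_i[f]\ne0$, so none of the six original vectors survives.

Give the arrays any inner product; weighted least squares is thus included. Let $\mathcal R_r$ be the set of arrays of rank at most $r$, and put

$$\mathrm{SS}_r(Y)=\inf_{M\in\mathcal R_r}\|Y-M\|^2.$$

In general the infimum need not be attained [6].

Choose bases in which $\alpha_f$ and $\beta_f$ are the $f$th coordinate vectors $e_f$. We regard an array as an $I$-by-$J$ matrix with entries in $\mathbb R^K$ and partition it after row and column $F$:

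$$V=\begin{pmatrix}P&U\\ W&N\end{pmatrix}.$$

The tangent space $\mathcal T$ of the model (1) consists of the sums $\sum_fT_f$, where

$$T_f=\dot\alpha_f\times\beta_f\times\gamma_f+\alpha_f\times\dot\beta_f\times\gamma_f+\alpha_f\times\beta_f\times\dot\gamma_f. \tag{3}$$

Equivalently, $V\in\mathcal T$ if $N=0$, the entries in row $f$ of $U$ and in column $f$ of $W$ are multiples of $\gamma_f$, and $P[f,g]\in\operatorname{span}(\gamma_f,\gamma_g)$ for $f\ne g$. By IC3, the sum determines the $T_f$. Let $Q$ be the orthogonal projection onto $\mathcal T^\perp$.

For the test in §5 the true array must be allowed to move. A *base sequence* consists of positive numbers $\sigma_n\to0$ and $F$-factor arrays $\mu_n=\sum_f\mu_{nf}$ whose parameter vectors converge to those in (1). Let $\mathcal C$ be the set of all limits

$$V=\lim_{n\to\infty}(M_n-\mu_n)/\sigma_n,\qquad M_n\in\mathcal R_{F+1}, \tag{4}$$

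along base sequences. This set is a section of the closure of a semialgebraic set, so it is closed and semialgebraic. It is unchanged if $M_n$ is allowed to lie in the closure $\overline{\mathcal R}_{F+1}$.

Call a rank-1 array $X$ *regular* if the $F+1$ terms of $\mu+X$ satisfy IC1–IC3, and put

$$\mathcal G=\{T+X:\ T\in\mathcal T,\ X\text{ regular}\}.$$

For $T\in\mathcal T$ and any $X\in\mathcal R_1$, the array $T+X$ is a limit (4) along every base sequence: perturb the parameters of $\mu_n$ and add $\sigma_nX$. Hence $\overline{\mathcal G}\subset\mathcal C$. Also $\overline{\mathcal G}+\mathcal T=\overline{\mathcal G}$.

## 4. Least-squares decompositions.

Theorem 4.1 describes the overfactored fit, and Theorem 4.2 shows that IC4 cannot be omitted. We first deduce the theorems from four lemmas and then prove the lemmas.

### 4.1. The theorems.

**THEOREM 4.1.** *Assume IC1–IC3, and assume that IC4 holds or that $K=2$. Then $\mathcal C=\overline{\mathcal G}$, and the following holds for every array $E$ outside a set of Lebesgue measure $0$.*

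*There is a unique rank-1 array $\hat X$ minimizing $\|Q(E-X)\|$. Let $\sum_fT_f$ be the projection of $E-\hat X$ onto $\mathcal T$. Let $Y_n=\mu_n+\sigma_nE_n$, where $(\mu_n,\sigma_n)$ is any base sequence and $E_n\to E$. Then:*

1. *For large $n$ the infimum $\mathrm{SS}_{F+1}(Y_n)$ is attained.*

2. *For large $n$ every minimizer has a unique decomposition into $F+1$ terms. In a suitable order these terms are*
$$\mu_{nf}+\sigma_nT_f+o(\sigma_n),\quad f=1,\dots,F,\qquad\text{and}\qquad\sigma_n\hat X+o(\sigma_n). \tag{5}$$

3. *The decrease in the sum of squares satisfies*
$$\frac{\mathrm{SS}_F(Y_n)-\mathrm{SS}_{F+1}(Y_n)}{\sigma_n^2}\longrightarrow\Lambda(E)=\max_{X\in\mathcal R_1\setminus\mathcal T}\frac{\langle QE,X\rangle^2}{\|QX\|^2}. \tag{6}$$

In particular, if $Y=\mu+\sigma E$ and $E$ has a density, these conclusions hold almost surely as $\sigma\to0$.

*Proof.* We show that $\pi(E)\in\mathcal G$ for almost every $E$. Define the following linear spaces of arrays, each of which contains $\mathcal T$.

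- $\mathcal H_A$: each of the last $I-F$ rows, viewed as a $J$-by-$K$ matrix, lies in the span of the $\beta_f\times\gamma_f$.
- $\mathcal H_B$: each of the last $J-F$ columns lies in the span of the $\alpha_f\times\gamma_f$.
- $\mathcal H_0$: $N=0$.
- $\mathcal H_f$, for $f=1,\dots,F$: every entry of $N$ is a multiple of $\gamma_f$.

Take $V$ as in (4), with $M_n=\sum_{i=0}^Fa_i\times b_i\times c_i$. After a change of size $o(\sigma_n)$, the $b_i\times c_i$ span a space of dimension $F+1$. Along a subsequence these spaces converge. Choose elements $Z_n$ of them converging to a matrix $Z$ outside the span of the $\beta_f\times\gamma_f$. For every real $\tau$, the array $M_n+\sigma_n\tau\,e_I\times Z_n$ has rank at most $F+1$, since only the $a_i$ have changed. Thus $V+\tau\,e_I\times Z\in\mathcal C$, and $e_I\times Z\notin\mathcal H_A$. By Proposition 2.1, $\pi(E)\notin\mathcal H_A$ almost everywhere. The same argument applies to $\mathcal H_B$.

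Lemma 4.6 provides the curves needed to exclude $(\mathcal C\cap\mathcal H_0)\setminus(\mathcal H_A\cup\mathcal H_B)$ by Proposition 2.1. Lemma 4.4 does the same for each $(\mathcal C\cap\mathcal H_f)\setminus\mathcal H_0$, and it shows that all remaining points of $\mathcal C$ lie in $\mathcal G$. Hence $\pi(E)\in\mathcal G$ almost everywhere. Letting such points $E$ tend to a given point of $\mathcal C$ shows that $\mathcal C=\overline{\mathcal G}$.

Fix $E$ with a unique nearest point $\pi(E)=\sum T_f+\hat X\in\mathcal G$. Let $M_n$ be any point of $\overline{\mathcal R}_{F+1}$ nearest to $Y_n$, and put $V_n=(M_n-\mu_n)/\sigma_n$. Since $\pi(E)$ is a limit (4) along the given base sequence,

$$\limsup\|E_n-V_n\|\le\|E-\pi(E)\|.$$

The $V_n$ are therefore bounded. Their limit points lie in $\mathcal C$, so $V_n\to\pi(E)$. Lemma 4.3 now gives claims 1 and 2.

Since $\mathcal T+\mathcal R_1\subset\mathcal C$, the array $\hat X$ minimizes $\|Q(E-X)\|$, and $\sum T_f$ is the stated projection. Any other minimizer gives another representation of $\pi(E)$. It has the same block $N$ as $\hat X$, so it is regular, and Lemma 4.3 applied to both representations shows that it equals $\hat X$.

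Finally, $\mathrm{SS}_{F+1}(Y_n)/\sigma_n^2\to\|Q(E-\hat X)\|^2$. The same compactness argument and the last part of Lemma 4.3 give $\mathrm{SS}_F(Y_n)/\sigma_n^2\to\|QE\|^2$. Minimizing over the scale of $X$ gives (6). □

**THEOREM 4.2.** *Assume IC1–IC3 and $K\ge4$. Suppose that three of the $\gamma_f$ lie in a plane, and let $S$ index all the $\gamma_f$ in that plane. There are $\varepsilon>0$ and an open ball of arrays $E$ with the following property. If $0<\sigma<\varepsilon$, $Y=\mu+\sigma E$, and $M=\sum_{i=0}^Fa_i\times b_i\times c_i$ satisfies*

$$\|Y-M\|^2\le\mathrm{SS}_{F+1}(Y)+\varepsilon^2\sigma^2,$$

*then for some $f\in S$ every nonzero $a_i\times b_i$ makes an angle of at least $\varepsilon$ with the line through $\alpha_f\times\beta_f$. If $|S|=3$, this holds for all three $f\in S$.*

With normal noise, a true factor is therefore lost with probability bounded away from zero, however small the noise is.

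*Proof.* Choose coordinates and scales so that $\gamma_f=(1,\delta_f,0,\dots,0)$ for $f=1,2,3$. Form the 4-by-4 matrix $H$ as in (2), and put $R=\operatorname{diag}(1,1,1,\sigma)$. In rows and columns $1,2,3,F+1$, place the array with slabs

$$R^2,\quad RHR,\quad\sigma RH^2R,\quad\sigma RH^3R,\quad0,\ \dots,\ 0.$$

Its rank is at most 4, because $H$ is symmetric. Adding the other $F-3$ terms of (1) gives an array $\mu+\sigma V_0+O(\sigma^2)$ in $\mathcal R_{F+1}$.

The array $V_0$ has $N=0$, and its entries $[f,F+1]$ and $[F+1,f]$ equal $(0,1,0,\dots,0)$ for $f\le3$. Thus $V_0\notin\mathcal H_A\cup\mathcal H_B$. Its third and fourth slabs vanish outside their leading 3-by-3 blocks, which are

$$\Delta^2+\mathbf 1\mathbf 1^T,\qquad\Delta^3+\Delta\mathbf 1\mathbf 1^T+\mathbf 1\mathbf 1^T\Delta. \tag{7}$$

The off-diagonal entries are $1$ and $\delta_f+\delta_g$. Since the $\delta_f$ are distinct, no nontrivial combination of the matrices (7) is diagonal.

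Take the ball of radius $\varepsilon$ about $V_0$. Every $M$ in the statement satisfies $\|M-\mu-\sigma V_0\|=O(\varepsilon\sigma)$. If the first assertion failed for every $\varepsilon$, we would obtain a sequence (4), with $\mu_n=\mu$ and limit $V_0$, in which every $\alpha_f\times\beta_f$, $f\in S$, is a limit in direction of some $a_i\times b_i$. The space $\mathcal L$ of Lemma 4.5 would then contain all diagonal matrices and the two matrices (7), padded with zeros. Its dimension would be at least $|S|+2$, contrary to that lemma.

If $|S|=3$, the space $\mathcal L$ of any sequence with limit $V_0$ is spanned by the identity, $\Delta$, and the matrices (7). This span contains no $e_fe_f^T$, which proves the second assertion in the same way. □

### 4.2. A normal form.

Consider a sequence (4) with $M_n=\sum_{i=0}^Fa_i\times b_i\times c_i$. We suppress $n$ and pass to subsequences freely. After a change of size $o(\sigma)$, the $a_i$ are independent, the $b_i$ are independent, and the $c_i$ are nonzero with convergent directions.

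Choose coordinates $0,\dots,K-1$ in $\mathbb R^K$ so that coordinate 0 vanishes on no $\gamma_f$ and on none of these limiting directions. After convergent changes of basis in the first two ways,

$$\mu_n=\sum_fe_f\times e_f\times(1,d_f),$$

where the $d_f\in\mathbb R^{K-1}$ converge to distinct limits. Put $D_k=\operatorname{diag}(d_f[k])$.

Block elimination turns the leading block of slab 0 into the identity and clears the two adjacent blocks. It multiplies all slabs, on each side, by the identity plus $\sigma$ times a convergent matrix. This adds to $V$ an element of $\mathcal T$ whose entry $[f,g]$ lies in $\operatorname{span}(\gamma_f,\gamma_g)$ for all $f,g\le F$, including $f=g$.

Slab 0 has rank $F+1$. Its remaining block is therefore $\sigma\nu\,\hat a\hat b^T$, with $\nu\ne0$ and convergent unit vectors $\hat a,\hat b$. Its column and row spaces contain those of all the other slabs. In the bases $e_1,\dots,e_F,\hat a$ and $e_1,\dots,e_F,\hat b$, we can write

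$$M_0=\begin{pmatrix}\mathrm{Id}&0\\0&\sigma\nu\end{pmatrix},\qquad
\Theta_k=M_0^{-1}M_k=\begin{pmatrix}D_k+\sigma P_k&\sigma U_k\\ W_k^T/\nu&\lambda_k\end{pmatrix},\quad k\ge1, \tag{8}$$

where $M_k$ now denotes slab $k$, and $\nu,P_k,U_k,W_k$ converge.

As in [13], the $\Theta_k$ are simultaneously diagonalizable. Their left eigenvectors are the $b_i^T$, and their eigenvalues are the bounded numbers $c_i[k]/c_i[0]$. Taking traces shows that $\lambda=(\lambda_k)$ is bounded, so we may assume that it converges.

Define vectors in $\mathbb R^{K-1}$ by $u_f[k]=U_k[f]$, $w_f[k]=W_k[f]$, and $p_{fg}[k]=P_k[f,g]$. Let $\wedge$ be the exterior product, and put

$$\omega_{fg}=(d_f-d_g)\wedge p_{fg}.$$

The two border blocks and the leading block of $\Theta_k\Theta_l=\Theta_l\Theta_k$ give

$$(d_f-\lambda)\wedge u_f=O(\sigma),\qquad(d_f-\lambda)\wedge w_f=O(\sigma), \tag{9}$$

$$\omega_{fg}+\nu^{-1}u_f\wedge w_g=O(\sigma). \tag{10}$$

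We use the same letters for the limits. The block $N$ of $V$ is $\nu\,\hat a\times\hat b\times(1,\lambda)$. For fixed $\hat a,\hat b$, the description of $\mathcal T$ in §3 shows that the class of $V$ modulo $\mathcal T$ is determined linearly by $(\nu,\nu\lambda,u,w,\omega)$.

### 4.3. The lemmas.

**LEMMA 4.3.** *Suppose that $M_n\in\overline{\mathcal R}_{F+1}$ and $(M_n-\mu_n)/\sigma_n\to\sum T_f+\hat X$ along a base sequence, with $\hat X$ regular. For large $n$ the array $M_n$ has rank $F+1$ and a unique decomposition, whose terms are (5).*

*If instead $M_n\in\overline{\mathcal R}_F$ and $(M_n-\mu_n)/\sigma_n$ converges, then the limit is an element $\sum T_f$ of $\mathcal T$, and for large $n$ the array $M_n$ is a sum of $F$ terms $\mu_{nf}+\sigma_nT_f+o(\sigma_n)$.*

*Proof.* Choose bases so that $\mu_n$ has the form above and $\hat X=e_{F+1}\times e_{F+1}\times(1,\lambda)$. Then $\lambda$ differs from every limiting $d_f$. Multiplying the first two ways by matrices $\mathrm{Id}+\sigma G$, with suitable fixed $G$, reduces (3) to $T_f=e_f\times e_f\times(0,\dot d_f)$. These multiplications will be undone at the end.

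For large $n$, slab 0 has rank $F+1$. On the set of arrays whose slab 0 has this rank, the Moore–Penrose inverse $M_0^+$ is continuous. Hence the inclusions of row and column spaces and the identities $M_kM_0^+M_l=M_lM_0^+M_k$ pass from $\mathcal R_{F+1}$ to its closure. We obtain commuting matrices (8), using elimination matrices $\mathrm{Id}+o(\sigma)$. Here $\nu\to1$, and

$$\Theta_k=\begin{pmatrix}D_k+\sigma\dot D_k&0\\ o(1)&\lambda_k+o(1)\end{pmatrix}+o(\sigma),\qquad\dot D_k=\operatorname{diag}(\dot d_f[k]).$$

Take a fixed combination of the $\Theta_k$ whose limit has distinct diagonal entries. For large $n$ it has simple real eigenvalues. Its spectral projectors differ by $o(\sigma)$ from those of the corresponding triangular matrix, so they are

$$\Pi_f=(e_f+o(1)e_{F+1})e_f^T+o(\sigma),\qquad\Pi_{F+1}=e_{F+1}(e_{F+1}+o(1))^T+o(\sigma).$$

They commute with every $\Theta_k$. The array is therefore the sum of the rank-1 arrays

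$$(M_0\Pi_i)\times\bigl(1,\operatorname{tr}\Theta_1\Pi_i,\dots,\operatorname{tr}\Theta_{K-1}\Pi_i\bigr).$$

For $f\le F$ we have $M_0\Pi_f=e_fe_f^T+o(\sigma)$ and $\operatorname{tr}\Theta_k\Pi_f=d_f[k]+\sigma\dot d_f[k]+o(\sigma)$. The last term is $\sigma\hat X+o(\sigma)$. Undoing the multiplications gives (5). These terms satisfy IC1–IC3, so they are unique.

For $\overline{\mathcal R}_F$, the form (8) has no last row or column. Commutation gives $\omega_{fg}=0$ in the limit, so the limit lies in $\mathcal T$. The rest of the argument is unchanged. □

Call the data $(\nu,\lambda,u,w)$ *admissible* if $\nu\ne0$ and, for each $f$, the three vectors $d_f-\lambda$, $u_f$, and $w_f$ lie on one line through the origin.

**LEMMA 4.4.** *Admissible data, together with $\omega_{fg}=-\nu^{-1}u_f\wedge w_g$, define a class modulo $\mathcal T$ that is contained in $\overline{\mathcal G}$. Every $V\in\mathcal C\setminus\mathcal H_0$ belongs to such a class. If this $V$ lies in none of $\mathcal H_1,\dots,\mathcal H_F$, then $V\in\mathcal G$. If it lies in $\mathcal H_f$, then a differentiable curve in $\mathcal C$ passes through $V$ with velocity outside $\mathcal H_f$.*

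*Proof.* Suppose first that $\lambda$ differs from every $d_f$. Write $u_f=x_f(\lambda-d_f)$ and $w_f=y_f(\lambda-d_f)$. The array

$$\nu^{-1}\,(x,\nu\hat a)\times(y,\nu\hat b)\times(1,\lambda)$$

is regular. Modulo $\mathcal T$ it has the given $\nu,\lambda,u,w$, and it has $p_{fg}=\nu^{-1}x_fy_g(\lambda-d_g)$. Its $\omega_{fg}$ are as required, because

$$(d_f-d_g)\wedge(\lambda-d_g)=-(\lambda-d_f)\wedge(\lambda-d_g).$$

Thus the class lies in $\mathcal G$.

Now suppose that $\lambda=d_1$, say. Choose $e\ne0$ such that $u_1$ and $w_1$ are multiples of $e$. Keep $\nu,u_1,w_1$ fixed, and put

$$\lambda(\tau)=d_1+\tau e,\qquad u_f(\tau)=x_f(\lambda(\tau)-d_f),\qquad w_f(\tau)=y_f(\lambda(\tau)-d_f)\quad(f\ne1).$$

For small $\tau\ne0$ these data are of the first kind. The forms $\omega_{fg}(\tau)$ are polynomials in $\tau$ with values in the linear space $(d_f-d_g)\wedge\mathbb R^{K-1}$. They can therefore be lifted to polynomials $p_{fg}(\tau)$. After translation by an element of $\mathcal T$, we obtain a polynomial curve in $\overline{\mathcal G}$ through any member of the class. The block $N$ of its velocity is $\nu\,\hat a\times\hat b\times(0,e)$, so the velocity is not in $\mathcal H_1$.

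Finally, if $V\in\mathcal C\setminus\mathcal H_0$, then $\nu\ne0$ in the limit. Equation (10) gives the formula for $\omega_{fg}$ and, for $f=g$, gives $u_f\wedge w_f=0$. Together with (9), this shows that the data are admissible. Moreover, $V\in\mathcal H_f$ exactly when $\lambda=d_f$. □

The remaining case is $\nu\to0$. It includes the fits near the exact decompositions constructed from (2).

**LEMMA 4.5.** *Let $V\in\mathcal H_0\setminus(\mathcal H_A\cup\mathcal H_B)$ be the limit of a sequence (4).*

1. *After a change of coordinates in $\mathbb R^K$ that preserves coordinate 0, we have $u_f=x_fe$ and $w_f=y_fe$, where $e=(1,0,\dots,0)\in\mathbb R^{K-1}$ and $x,y\ne0$. Write $d_f=(\delta_f,h_f)$ with $h_f\in\mathbb R^{K-2}$, and put $S=\{f:h_f=0\}$. Then $x$ and $y$ vanish outside $S$, and there are $\xi_f,\eta_f\in\mathbb R^{K-2}$ such that*
$$\omega_{fg}=e\wedge(0,\ y_g\xi_f-x_f\eta_g)\qquad\text{for all }f,g. \tag{11}$$

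2. *Suppose that $|S|=2$ or that $\mu_n=\mu$. There is a space $\mathcal L$ of $S$-by-$S$ matrices, of dimension at most $|S|+1$, that contains the $S$-by-$S$ blocks of all slabs of $\mu$ and of slabs $2,\dots,K-1$ of $V$. It also contains $e_fe_f^T$ whenever $f\in S$ and some $a_i\times b_i$ converges in direction to $\alpha_f\times\beta_f$.*

The plane of coordinates 0 and 1 is determined by $V$: for any $f$ with $x_f\ne0$, it is spanned by $\gamma_f$ and the entries in row $f$ of $U$. Slabs $2,\dots,K-1$ span the combinations of slabs whose weights annihilate this plane. Thus part 2 does not depend on the particular coordinates used in the normal form.

*Proof.* In the limit $\nu=0$, while some $u_f$ and some $w_g$ are nonzero. By (10), $u_f\wedge w_g=0$ for all $f,g$, so all these vectors are multiples of one vector $e$. By (9), $d_f$ lies on the line $\lambda+\mathbb Re$ whenever $u_f$ or $w_f$ is nonzero. Take this line as the first axis of $\mathbb R^{K-1}$.

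Return to finite $n$. We have $U_1\to x$ and $W_1\to y$, while $U_l,W_l,\lambda_l\to0$ for $l\ge2$. Choose $\rho_l\to0$ so that $U_l-\rho_lU_1$ is orthogonal to $U_1$ in $\mathbb R^F$. By (10),

$$U_1(W_l-\rho_lW_1)^T-(U_l-\rho_lU_1)W_1^T=O(\nu).$$

The two matrices on the left are orthogonal in the Frobenius inner product, so each is $O(\nu)$. Hence

$$U_l-\rho_lU_1=O(\nu),\qquad W_l-\rho_lW_1=O(\nu). \tag{12}$$

We can thus write $u_f=U_1[f](1,\rho)+\nu(0,\xi_f)$ and $w_f=W_1[f](1,\rho)+\nu(0,\eta_f)$, with $\xi_f$ and $\eta_f$ convergent along a subsequence. Substitution in (10) gives (11).

For part 2, choose $z\in\mathbb R^{K-2}$ with $z^Th_g\ne0$ for all $g\notin S$. By (8) and (12),

$$\sum_{l\ge2}z_l(\Theta_l-\rho_l\Theta_1)=\begin{pmatrix}D'&0\\ v^T&o(1)\end{pmatrix}+O(\sigma), \tag{13}$$

where $v$ converges and $D'$ is diagonal with limit $\operatorname{diag}(z^Th_f)$. Exactly $F-|S|$ eigenvalues stay away from zero. For the triangular matrix in (13), their left invariant subspace is spanned by the $e_g^T$, $g\notin S$. For the left side of (13), it is spanned by $F-|S|$ of the $b_i^T$. The spectral projector for a separated group of eigenvalues is locally Lipschitz, so these subspaces differ by $O(\sigma)$.

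Consequently there is a matrix $R$, with columns $e_f+\sum_{g\notin S}O(\sigma)e_g$ for $f\in S$, such that $b_i^TR=0$ for those $F-|S|$ indices. Let $\mathcal L_n$ be the span of the remaining $|S|+1$ matrices $a_i[S]\,b_i^TR$, where $a_i[S]$ is the restriction of $a_i$ to $S$. Let $\mathcal L$ be a limit of these spaces.

The rows $S$ of $M_kR$ form a matrix in $\mathcal L_n$. This matrix differs by $O(\sigma^2)$ from the $S$-by-$S$ block of $M_k$, because the off-diagonal entries of $M_k$ are $O(\sigma)$. Taking limits gives the blocks of $\mu$.

If $\mu_n=\mu$, the block of $M_l$ for $l\ge2$ is $\sigma$ times the block of $P_l$. Dividing by $\sigma$ gives the block of slab $l$ of $V$. If $|S|=2$, the same argument applies after subtracting $o(1)$ multiples of slabs 0 and 1 to cancel the two diagonal entries of $D_l$. The element of $\mathcal T$ added to $V$ in §4.2 does not affect these blocks.

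Finally, suppose that $a_i\times b_i$ converges in direction to $e_f\times e_f$, with $f\in S$. Then $b_i^TR\ne0$ for large $n$, and $a_i[S]\,b_i^TR$ converges in direction to $e_fe_f^T$. □

**LEMMA 4.6.** *Assume that IC4 holds or that $K=2$. Through every $V\in(\mathcal C\cap\mathcal H_0)\setminus(\mathcal H_A\cup\mathcal H_B)$ passes a differentiable curve in $\mathcal C$ with velocity outside $\mathcal H_0$.*

*Proof.* If $K=2$, all data with $\nu\ne0$ are admissible and all $\omega_{fg}$ vanish. By Lemma 4.4 it suffices to put $\nu=\tau$ and keep $\lambda,u,w$ fixed.

Otherwise use the notation of Lemma 4.5. By IC4 we may take $S=\{1,\dots,m\}$, with $m\le2$ and $(x_1,y_1)\ne0$. We need three facts about the $\xi_f$ and $\eta_f$.

First, let $g\notin S$. Choose $f$ with $y_f\ne0$. Since $(d_g-d_f)\wedge\omega_{gf}=0$, equation (11) gives $h_g\wedge\xi_g=0$. Thus $\xi_g=x_g'h_g$ for a scalar $x_g'$. Similarly, $\eta_g=y_g'h_g$.

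Second, (11) with $f=g$ gives $y_f\xi_f=x_f\eta_f$. If $(x_f,y_f)\ne0$, there is therefore a vector $q_f$ with $\xi_f=x_fq_f$ and $\eta_f=y_fq_f$. Subtracting $x_fq_1$ from every $\xi_f$ and $y_fq_1$ from every $\eta_f$ preserves (11). We may thus assume that $\xi_1=\eta_1=0$.

Third, suppose that $m=2$ and $x_2=y_2=0$. Then $x_1y_1\ne0$. By (11), $\xi_2$ and $\eta_2$ are nonzero scalar multiples of $(p_{21}[l])_{l\ge2}$ and $(p_{12}[l])_{l\ge2}$, respectively. The space $\mathcal L$ has dimension at most 3 and contains all diagonal 2-by-2 matrices. Hence the pairs $(p_{12}[l],p_{21}[l])$, $l\ge2$, span at most a line, and $\xi_2\wedge\eta_2=0$.

Now put $\nu(\tau)=\tau$, $\lambda(\tau)=d_m$, and

$$u_f(\tau)=(x_f,\tau\xi_f),\qquad w_f(\tau)=(y_f,\tau\eta_f)\qquad(f\in S),$$

$$u_g(\tau)=\tau x_g'(d_g-d_m),\qquad w_g(\tau)=\tau y_g'(d_g-d_m)\qquad(g\notin S).$$

These data are admissible for $\tau\ne0$. For $g\notin S$ this is immediate. For $f=1$, all three vectors are multiples of $e$. For $f=m=2$, we have $d_2-\lambda=0$, and $u_2(\tau)\wedge w_2(\tau)=0$ by the second or third fact.

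The forms $-\tau^{-1}u_f(\tau)\wedge w_g(\tau)$ are polynomials in $\tau$ whose values at 0 are (11). By Lemma 4.4, lifting them linearly and translating by an element of $\mathcal T$ gives a polynomial curve in $\overline{\mathcal G}$ through $V$. The block $N$ of its velocity is $\hat a\times\hat b\times(1,d_m)\ne0$. □

## 5. A test for the number of factors.

In this section we use Theorem 4.1 to calibrate the comparison of successive sums of squares. Let $Y=\mu+\sigma E$, where the entries of $E$ are independent standard normal variables, and use ordinary least squares. We first take $\sigma$ to be known.

### 5.1. Steps in the test.

1. Fix a level $\kappa\in(0,1)$, and set $r=1$.
2. Compute $L_r(Y)=\{\mathrm{SS}_r(Y)-\mathrm{SS}_{r+1}(Y)\}/\sigma^2$.
3. Let $\hat\mu$ be a least-squares fit in $\mathcal R_r$. If none exists, take a fit whose sum of squares is within $\sigma^2$ of the infimum.
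4. Find the conditional probability that $L_r(\hat\mu+\sigma E^*)\ge L_r(Y)$, where $E^*$ is an independent copy of $E$.
5. If this probability exceeds $\kappa$, report $r$. Otherwise increase $r$ by 1 and return to step 2.

**PROPOSITION 5.1.** *Under the hypotheses of Theorem 4.1, as $\sigma\to0$ the procedure reports $F$ with probability tending to $1-\kappa$, and it reports a smaller number with probability tending to $0$.*

*Proof.* Let $r<F$. Some combination of the slabs of $\mu$ has rank $F$, so $\mu$ is at a positive distance from $\mathcal R_r$. One more term can remove the largest residual entry, so $\mathrm{SS}_{r+1}\le\{1-1/(IJK)\}\mathrm{SS}_r$. Thus $L_r(Y)\to\infty$. The simulated statistic is at most $\|E^*\|^2$, so $r$ is rejected with probability tending to 1.

Let $r=F$ and $\sigma_n\to0$. By Lemma 4.3, the fits $\hat\mu_n$, with suitably scaled parameters, form a base sequence. By Theorem 4.1, the observed and simulated statistics converge almost surely to $\Lambda(E)$ and $\Lambda(E^*)$. The function $\Lambda$ is homogeneous of degree 2 and positive outside $\mathcal T$, so $\Lambda(E)$ has a continuous distribution function. The probability in step 4 therefore converges in distribution to a uniform variable. □

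### 5.2. Two comments.

Counting parameters would suggest a chi-squared reference distribution with $I+J+K-2$ degrees of freedom. This can be far too small. Restrict (6) to arrays $a\times b\times c$ with $c$ fixed, $a$ orthogonal to the $\alpha_f$, and $b$ orthogonal to the $\beta_f$. It follows that $\Lambda$ is at least the largest squared singular value of an $(I-F)$-by-$(J-F)$ standard normal matrix. For $I=J$ large and $F,K$ fixed, this is about $4I$, which is twice the nominal count.

If $\sigma$ is unknown, $F$ can be tested against $F+1$ by using the ratio $\mathrm{SS}_{F+1}/\mathrm{SS}_F$ and simulating with $\hat\sigma^2=\mathrm{SS}_F/(IJK)$. The observed and simulated ratios both have the limiting law of $\|E-\pi(E)\|^2/\|QE\|^2$. The level is again asymptotically exact if $IJK>(F+1)(I+J+K-2)$, because this law then has no atoms.

Indeed, an atom at $t$ would make the ratio equal to $t$ on an open set. Differentiation would give $E-\pi(E)=tQE$, and hence $t^2=t$. The value $t=1$ is excluded because $\Lambda>0$ almost everywhere. The value $t=0$ is excluded because $\mathcal C=\overline{\mathcal G}$ has dimension at most $(F+1)(I+J+K-2)$.

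## 6. Four or more extra factors.

One might expect Theorem 4.1 to extend to any number of extra factors, given a strong enough condition on the $\gamma_f$. In this section we show that no such condition suffices.

**PROPOSITION 6.1.** *Assume IC1–IC3. Let $s\ge4$, $I,J\ge F+s$, and $K\ge s+1$. There are $\varepsilon>0$ and an open ball of arrays $E$ with the following property. If $0<\sigma<\varepsilon$, $Y=\mu+\sigma E$, and a sum $M$ of $F+s$ terms satisfies*

$$\|Y-M\|^2\le\mathrm{SS}_{F+s}(Y)+\varepsilon^2\sigma^2,$$

*then no $F$ of these terms are within $\varepsilon\sqrt\sigma$ of the respective true terms.*

*Proof.* Define vectors in $\mathbb R^2$ by

$$(p_1,\dots,p_5)=(e_1,e_1,e_2,e_2,-e_1-e_2),\qquad(q_1,\dots,q_5)=(e_1,e_2,e_1,e_2,e_1+e_2).$$

The corresponding 2-by-5 matrices $p$ and $q$ have rank 2, and $pq^T=0$. Choose a 5-by-5 matrix $G$ whose first three rows form a basis of the left kernel of $q^T$, with rows 2 and 3 equal to $p$, and whose last two rows form a left inverse of $q^T$. Then $G$ is nonsingular, and the last two columns of $G^{-1}$ are $q^T$.

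The identity and the four matrices $Ge_ke_k^TG^{-1}$, $k\le4$, are simultaneously diagonalizable, so they are the slabs of an array of rank at most 5. Conjugate these slabs by $\operatorname{diag}(1,1,1,\tau,\tau)$, multiply the last four by $\tau$, and let $\tau\to0$. The limit lies in $\overline{\mathcal R}_5$ and has slabs

$$\mathrm{Id},\qquad\begin{pmatrix}0&B_k\\0&0\end{pmatrix},\quad k=1,\dots,4,$$

where $B_k$ is 3-by-2 and its last two rows are $p_kq_k^T$. These five slabs remain linearly independent when the first row and column are deleted.

Use a basis of $\mathbb R^K$ beginning with $\gamma_1$. Place this array in rows and columns $1,F+1,\dots,F+4$, and multiply its last four columns by $\sigma$. Its first column is then the first term of (1). Add the other $F-1$ true terms, together with $s-4$ single entries equal to $\sigma$, each in a new row, column, and slab of the block $N$. We obtain $\mu+\sigma V_0\in\overline{\mathcal R}_{F+s}$, where the block $N$ of $V_0$ has $s+1$ linearly independent slabs.

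If $\|E-V_0\|<\varepsilon$, every $M$ in the statement satisfies $\|M-\mu-\sigma V_0\|\le3\varepsilon\sigma$. A rank-1 array within a small distance $\delta$ of a true term has a block $N$ of size $O(\delta^2)$. Suppose that $F$ terms were within $\varepsilon\sqrt\sigma$ of the true terms. Then the block $N$ of $V_0$ would be within $O(\varepsilon)$ of a sum of $s$ terms, whose slabs span at most $s$ dimensions. This is impossible for small $\varepsilon$. □

## 7. Discussion.

Parts of our argument come from the statistical and the algebraic literatures. We compare these sources with the present results and then state what remains open.

The reduction of a likelihood-ratio statistic to distances from tangent cones is due to Chernoff [4]. Drton [7] developed it for singular points of semialgebraic models, and Liu and Shao [14] give a general treatment of lost identifiability. These results leave the cone to be determined for each model. For trilinear models, Kuriki and Takemura [12] studied the maximum of a normal multilinear form, which is the analogue of (6) for $F=0$. In applications the number of factors is often chosen by diagnostics such as that of Bro and Kiers [2], and Hoff [9] studied misspecified rank by simulation. The rate in Theorem 4.1 contrasts with that for overfitted finite mixtures, where components can merge and square-root losses occur [3]. Proposition 6.1 shows that a loss at least that large returns with four extra factors.

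Over the complex numbers, Ciliberto and Russo [5] showed, under nondefectivity hypotheses, that the cone over a tangential projection is one component of the tangent cone to a secant variety at a general point of a smaller secant variety. Our $\overline{\mathcal G}$ is the real counterpart of that component. The case $F=1$ is closely related to the toric description of rank-2 arrays by Michałek, Oeding, and Zwiernik [16]. Theorem 4.1 shows that under IC4 the real cone contains nothing else, and that its exceptional points are almost never nearest. The latter fact is what gives information about the individual fitted terms.

The commuting matrices in §4 go back to Strassen [18] and underlie the decomposition in [13]. The bordered matrices (2) and (8) are commuting extensions of the kind used by Koiran [10]. Lovitz and Petrov [15] study exact decompositions with more terms than the rank. Evert and De Lathauwer [8] guarantee the existence of a best approximation to a noisy array when the correct rank is fitted. Recent work gives polynomial-time decomposition [17] and equality of rank and border rank [19] under Kruskal's condition. The example in §3 shows why results on exact decompositions cannot by themselves yield (5).

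Our results are asymptotic in $\sigma$, with the dimensions fixed. They concern global least-squares minima without sign constraints, and they do not assert that alternating least squares finds those minima. We have not decided which failures of IC4 are harmless when $K=3$. We also do not know whether the true terms are recovered at rate $\sigma$ when two or three extra factors are fitted.
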